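# Near-Optimal Air Time for On-the-Fly Distributed Tensor Decomposition: A Log-Determinant Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-the-fly *distributed tensor decomposition* (DTD), devices stream random sketches that are summed over the air, and a server keeps refining the principal eigenspaces. The known error guarantee is inversely proportional to the air time. This work asks how much air time the task really requires. We consider a real Gaussian sum channel with a fixed signal-to-noise ratio, shared randomness and no feedback. Let a mode of dimension $d$ have Gram eigenvalues bounded by known numbers $\lambda_1\ge\dots\ge\lambda_d$, and let $\theta$ be the allowed excess error per principal component. The answer is governed by

$$\Psi(\theta)=\ln\det(\mathbf I+\mathbf\Lambda^2/\theta^2),\qquad \mathbf\Lambda=\mathsf{diag}(\lambda_1,\dots,\lambda_d).$$

First, a single stream of modulo-folded sketches reaches error $\theta$ after $O(d\Psi(\theta))$ channel uses. This holds for every rank, every number of devices, and every $\theta\le\lambda_1$ such that $\theta/\lambda_1$ is not doubly exponentially small in $d$. Second, suppose that there are at least $d$ devices, the rank $r$ is at most a small fraction of $d$, and $\theta$ is at most a small fraction of $\lambda_r$. Then no scheme, linear or not, is faster by more than a factor $O(\ln\ln(d\lambda_1/\theta))$. This factor becomes a constant for several standard spectra. Third, given only a bound on the total energy, unknown spectra and content-independent packet losses can be handled with an overhead polylogarithmic in $d/\theta$.

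## I. Introduction

Tucker decomposition summarizes a data tensor by the principal eigenspaces of its unfoldings. When the samples are spread over many wireless devices, the main cost of computing these eigenspaces is air time. *Over-the-air computation* (AirComp) reduces this cost by letting the channel add the devices' signals.

Chen, Larsson and Huang [1] combined AirComp with random sketching in a framework called FlyCom². Its devices only multiply matrices, and its server can produce an estimate whenever the link stops. Under an eigen-gap and a small-perturbation condition, they bound the excess error by a quantity inversely proportional to the number of received sketches.

That result leaves two questions open. The first is whether the inverse-linear decay belongs to the problem or to the particular design. The second is what any design must pay because the data are distributed. A single device could simply transmit its leading eigenvectors. With many devices, none of them knows which directions will lead in the sum.

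Earlier work addresses parts of these questions. Noiseless sketches yield accurate low-rank approximations [2]–[4], but sending them at a fixed word length multiplies their size by the logarithm of the dynamic range. Modulo-lattice codes refine a noisy sum successively [5], [6], but treat it as an unstructured vector. On the converse side, Woodruff [7] proved an $\Omega(dr/\epsilon)$-bit bound for $(1+\epsilon)$-approximate rank-$r$ approximation in row streams. For the top eigenvector with $\lambda_1/\lambda_2=R$, Price and Xun [8] proved that mergeable summaries need $\Omega(d^2/R^2)$ bits, extending a bound for linear sketches [9]. These bounds concern particular spectra. They also count bits, whereas one channel use shared by $R$ devices can carry $\Theta(\log R)$ bits.

This work answers both questions, up to a doubly logarithmic factor, in terms of the whole spectrum. The contributions are as follows.

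- *Folded On-the-Fly Sketching:* Devices multiply their Gram matrices by common random probes, amplify the results and reduce them modulo $2\pi$. Given a spectral envelope, $O(d\Psi(\theta))$ channel uses suffice at a fixed *signal-to-noise ratio* (SNR), for all $\theta\le\lambda_1$ short of doubly exponential precision. No eigen-gap is needed, and there is no extra factor in the number of devices or the precision. A variant needs only an energy bound and tolerates content-independent packet losses, at a polylogarithmic cost.

- *A Converse for Arbitrary Encoders:* Assume at least $d$ devices, and let $r/d$ and $\theta/\lambda_r$ be below a small constant. For every envelope, every feedback-free scheme then needs the same air time up to a factor $O(\ln\ln(d\lambda_1/\theta))$. In particular, eigenvalues far below $\theta$ have a cost, although the server never needs to know them. The main step is an argument over all group sizes that cancels the growth of the channel's sum capacity.

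- *Optimal Decay Laws:* Under these conditions, the bounds match up to constants for two-level envelopes and, in the ranges given in Section VI, for polynomial and geometric ones. For rank-$r$ data the optimal error decays exponentially in the air time, while that of FlyCom² decays no faster than its inverse.

Several ingredients are borrowed. Coarse-to-fine unfolding of periodic measurements appears in [5], [10], [11]. The unfolding estimator is of the type studied in [12], and the reconstruction formula is that of [3], [4]. The converse adapts the simulation argument of [7] and the planted-vector instance of [8]. It also uses the Hellinger method of [13] and the idea, from [14], that aggregating many independent terms costs a logarithmic amount of information.

Section II gives the models and Section III describes the scheme. Section IV analyzes it and Section V presents the converse. Section VI evaluates the bounds and Section VII concludes. Proofs are in the Appendix.

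## II. Models, Operations, and Metrics

The symbols $c$ and $C$ denote positive absolute constants that may change between lines. Subscripted constants are fixed. The norm $\|\cdot\|$ is the spectral norm.

### A. Distributed Tensor Decomposition

The samples of a tensor are divided among $K$ devices. Fix a feature mode of dimension $d$. Device $k$ holds the unfolding $\mathbf X_k\in\mathbb R^{d\times J_k}$, and the global unfolding is $\mathbf X=[\mathbf X_1,\dots,\mathbf X_K]$. The desired factor matrix spans a principal eigenspace of

$$\mathbf A=\mathbf X\mathbf X^\top=\sum_k\mathbf A_k,\qquad \mathbf A_k=\mathbf X_k\mathbf X_k^\top .$$

An *envelope* is a sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_1>0$. The class $\mathcal D(\lambda)$ consists of all local data, divided in any way, whose ordered eigenvalues satisfy $\lambda_i(\mathbf A)\le\lambda_i$ for all $i$. Define

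$$\kappa(s)=\sum_i\min\{1,\lambda_i^2/s^2\},\qquad \Psi(\theta)=\sum_i\ln(1+\lambda_i^2/\theta^2).$$

We write $\kappa_{\mathbf A}$ and $\Psi_{\mathbf A}$ for the same functions of the eigenvalues of $\mathbf A$.

### B. Over-the-Air Computation

Zero-forcing beamforming, as used in [1], turns the multi-antenna channel into scalar sum channels. We take these as the model. Channel use $t$ delivers

$$y_t=\sum_{k=1}^Kx_{t,k}+z_t,\qquad z_t\sim\mathcal N(0,1/\gamma_t). \tag{1}$$

The noise is independent across uses, and $\mathsf E[x_{t,k}^2]\le1$ for all local data. The SNRs $\gamma_t\ge0$ form an arbitrary fixed sequence, where $\gamma_t=0$ is an outage. Our schemes need them to be known causally, while the converse lets them be known in advance. Put

$$N_-(n)=\sum_{t\le n}\min\{1,\gamma_t\},\qquad N_+(n)=\sum_{t\le n}\ln(2+\gamma_t).$$

In a *feedback-free scheme*, the signal $\mathbf x_k=(x_{t,k})_{t\le n}$ is any function of $\mathbf X_k$, public randomness $\omega$ and independent private randomness. The server maps $(\mathbf y,\omega)$ to a matrix $\tilde{\mathbf U}\in\mathbb R^{d\times r}$ with orthonormal columns.

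### C. Error Metric

With $\tilde{\mathbf P}=\tilde{\mathbf U}\tilde{\mathbf U}^\top$, the *excess error* is

$$\Delta_r=\|(\mathbf I-\tilde{\mathbf P})\mathbf X\|_F^2-\sum_{i>r}\lambda_i(\mathbf A).$$

This is the DTD error of [1] less its smallest possible value. The squared error of the projected tensor is at most the sum of the DTD errors of its modes, so we treat one mode. A scheme is *$(r,\theta)$-accurate* if $\mathsf{Pr}[\Delta_r\le r\theta]\ge2/3$ for all data in $\mathcal D(\lambda)$.

## III. Overview of Folded On-the-Fly Sketching

### A. Folded Sketches

Linear AirComp keeps spending power on the part of a sketch that the server can already predict. Reduction modulo $2\pi$ avoids this, and the devices do not need to know the prediction.

A *packet* has a gain $\alpha>0$, a probe $\mathbf g$ and projection vectors $\mathbf h_1,\dots,\mathbf h_q$. The vectors are public, independent and $\mathcal N(\mathbf 0,\mathbf I_d)$. The $u$-th symbol of device $k$ is

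$$\frac1\pi\left[\alpha\,\mathbf h_u^\top\mathbf X_k(\mathbf X_k^\top\mathbf g)\right]_{2\pi},$$

where $[\cdot]_{2\pi}$ denotes reduction to $[-\pi,\pi)$. The power constraint therefore holds for any gain.

Each symbol is repeated until its accumulated SNR reaches $\pi^2$. This increases $N_-$ by at least $1$ and at most $\pi^2+1$. After maximum-ratio combining and multiplication by $\pi$, the server has

$$v_u\equiv\alpha\,\mathbf h_u^\top\mathbf A\mathbf g+\zeta_u\pmod{2\pi},\qquad\zeta_u\sim\mathcal N(0,\nu_u), \tag{2}$$

with known $\nu_u\le1$. The number of devices does not appear in (2). For $q\ge d$, device $k$ performs $O(d+J_k)$ operations per symbol.

### B. DTD Based on Folded Sketches

The stream is divided into levels $j=0,1,\dots$. Let $C_1=200$ and $C_2=11C_1$. Let $m_0\ge4$ be a large integer constant, and let $q$ be a sufficiently large constant multiple of $d$. Set

$$s_j=2^{-j}\lambda_1,\qquad m_j=m_02^{\lceil\log_2\kappa(s_j)\rceil},\qquad\alpha_j=\frac{C_2^{-3/2}}{s_j\sqrt{m_j}}. \tag{3}$$

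> Start with $\mathbf B_{-1}=\mathbf 0$. Level $j$ proceeds as follows.
>
> **Step 1:** If $j=0$ or $m_j>m_{j-1}$, draw new probes $\mathbf G\in\mathbb R^{d\times5m_j}$, and let the server set $\hat{\mathbf Y}=\mathbf B_{j-1}\mathbf G$. Otherwise keep $\mathbf G$ and $\hat{\mathbf Y}$.
>
> **Step 2:** The devices send one packet for each column of $\mathbf G$, with gain $\alpha_j$ and new projection vectors.
>
> **Step 3:** The server refines its estimate $\hat{\mathbf Y}$ of $\mathbf A\mathbf G$ by (4) below.
>
> **Step 4:** The server forms an estimate $\mathbf B_j$ of $\mathbf A$ by (5) below.
>
> When the link stops, the server outputs the $r$ leading eigenvectors of $(\mathbf B_j+\mathbf B_j^\top)/2$ for the last completed level $j$.

The transmissions do not depend on $r$, $\theta$ or the stopping time.

## IV. Sub-space Detection from Folded Sketches

### A. Unfolding of Received Symbols

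Given a prediction $\hat{\mathbf y}$ of $\mathbf A\mathbf g$, the server computes

$$\hat{\mathbf y}^+=\hat{\mathbf y}+\frac1{\alpha q}\sum_{u=1}^qe^{\nu_u/2}\,\mathbf h_u\sin(v_u-\alpha\mathbf h_u^\top\hat{\mathbf y}). \tag{4}$$

This rule never decides how many times a symbol has wrapped around. That is why a constant SNR per symbol is enough.

**Lemma 1.** Fix $\mathbf G,\hat{\mathbf Y}\in\mathbb R^{d\times M}$ with $\|\mathbf A\mathbf G-\hat{\mathbf Y}\|\le\rho$, and let $0<\beta\le1$. Apply (4) to each column, with $\alpha=\sqrt\beta/\rho$ and $q\ge C\beta^{-3}(d+M)$. Then $\|\mathbf A\mathbf G-\hat{\mathbf Y}^+\|\le\beta\rho$, except with probability $e^{-10d}$.

*Proof.* See Appendix B.

### B. Sub-space Estimation

Split $\mathbf G=[\mathbf G',\mathbf G'']$ and $\hat{\mathbf Y}=[\hat{\mathbf Y}',\hat{\mathbf Y}'']$ into $m$ and $4m$ columns. Let $\mathbf Q$ be an orthonormal basis for the range of $\hat{\mathbf Y}'$, and define

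$$\mathbf B=\mathbf Q\,(\mathbf G''^\top\mathbf Q)^\dagger\,\hat{\mathbf Y}''^\top. \tag{5}$$

**Lemma 2.** Let $m\ge4\kappa_{\mathbf A}(s)$, let $\mathbf G$ be standard Gaussian, and let $(\mathbf G',\hat{\mathbf Y}')$ be independent of $\mathbf G''$. Outside an event of probability $Ce^{-cm}$, the inequality $\|\hat{\mathbf Y}-\mathbf A\mathbf G\|\le s\sqrt m$ implies

$$\|\mathbf B-\mathbf A\|\le C_1s,\qquad\|\mathbf B-\mathbf A\|_F\le C_1s\sqrt m.$$

*Proof.* See Appendix C.

### C. DTD Error Analysis

Level $j$ halves the error bound at a cost of $O(d\kappa(s_j))$ symbols. Summing these costs produces the log-determinant.

**Theorem 1** (Achievable Air Time). For any $K$, any data in $\mathcal D(\lambda)$, any $0<\theta\le\lambda_1$ and any $n$ with

$$N_-(n)\ge Cd\,\Psi(\theta),$$

the output at time $n$ satisfies $\Delta_r\le r\theta$ for all $r$ simultaneously, with probability at least $0.9-N_-(n)e^{-10d}$.

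*Proof.* See Appendix D.

### D. Unknown Spectra and Packet Losses

The schedule (3) uses the envelope and needs every level to arrive. Both requirements can be removed by making the packets independent and identically distributed. Give each packet a new probe, $q=Cd$ symbols and a gain $2^\ell$. The integer $\ell$ is drawn publicly, with probability proportional to $1/[(2+|\ell|)\ln^2(2+|\ell|)]$.

**Theorem 2** (Blind Operation). There is a decoder, using neither an envelope nor $\theta$, with the following property. Let $\|\mathbf X\|_F\le1$, $0<\theta\le1/2$ and $L=2+\log_2(d/\theta)\le e^d$. Suppose that $T$ packets arrive, selected independently of their contents, and that

$$T\ge C\,(\Psi_{\mathbf A}(\theta)+\ln L)\,L\ln^2L.$$

Then $\Delta_r\le r\theta$ for all $r$ with probability at least $0.8$.

*Proof.* See Appendix E.

## V. Lower Bounds on the Air Time

Throughout this section, $C_0$ is a large absolute constant and

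$$d\ge C_0r,\qquad\lambda_r\ge C_0\theta. \tag{6}$$

We consider any feedback-free scheme that is $(r,\theta)$-accurate after $n$ uses. It may be designed for the given $n$, $r$, $\theta$ and envelope.

### A. Eigenvalues Above the Target Error

One device can promote any direction held by another into the principal eigenspace. The other device must therefore describe many more than $r$ directions.

**Lemma 3.** Assume (6) and $K\ge2$. For every $i$ with $\lambda_i\ge C_0\theta$,

$$\sum_{t\le n}\ln(1+\gamma_t)\ge c\,d\,i\ln(\lambda_i/\theta).$$

In particular, $N_+(n)\ge cdr$.

*Proof.* See Appendix F.

### B. Eigenvalues Below the Target Error

Weak directions can add up to a principal one when several devices share them. No device can tell which of its weak directions are shared. Put $\mu_i=\min\{\lambda_i,\theta\}$ and, for $B\ge1$,

$$\mathcal T_B=\{i:\theta/(4B^2)\le\mu_i\le\theta/B\}.$$

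**Lemma 4.** Assume (6) and $K\ge d$. For every $B\ge1$,

$$N_+(n)\ge c\,d\sum_{i\in\mathcal T_B}\mu_i^2/\theta^2.$$

*Proof.* See Appendix G.

The proof uses $R$ active devices, whose sum can carry about $\ln R$ nats per use. It shows that each device must remain informative, in proportion to $1/m$, when $m$ others interfere. Summing over $m$ yields a factor $\ln R$ that cancels the capacity gain.

### C. The Log-Determinant Law

Group the positive $\lambda_i$ into *bands* $b=0,1,\dots$, where band $b$ is defined by

$$2^{2^b}\le\max\{2,\lambda_i/\theta,\theta/\lambda_i\}<2^{2^{b+1}}.$$

Let $\Psi^*(\theta)$ be the largest contribution of a single band to $\Psi(\theta)$.

**Theorem 3** (Necessary Air Time). Assume (6) and $K\ge d$. Every $(r,\theta)$-accurate feedback-free scheme satisfies

$$N_+(n)\ge c\,d\,\Psi^*(\theta),\qquad\text{and}\qquad\Psi^*(\theta)\ge\frac{c\,\Psi(\theta)}{\ln\ln(d\lambda_1/\theta)}.$$

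*Proof.* See Appendix H.

For a constant SNR $\gamma>0$, let $n^\star$ be the least air time of an $(r,\theta)$-accurate feedback-free scheme.

**Corollary 1.** Assume (6), $K\ge d$ and $\ln(\lambda_1/\theta)\le e^d$. Then

$$\boxed{\ \frac{c\,d\,\Psi^*(\theta)}{\ln(2+\gamma)}\le n^\star\le\frac{C\,d\,\Psi(\theta)}{\min\{1,\gamma\}}\ }$$

*Proof.* Combine Theorems 1 and 3. The last assumption gives $\Psi(\theta)\le3de^d$, so the term $N_-(n)e^{-10d}$ in Theorem 1 is below $0.1$. ∎

**Remark 1** (Price of Distribution). A device holding all the data could replace $\mathbf A$ by its best rank-$r$ approximation and apply Theorem 1. It would pay only for the terms $i\le r$ of $\Psi$. The other terms arise because the data are distributed.

## VI. Results for Representative Spectra

### A. Optimal Decay Laws

The table gives $n^\star$ under the assumptions of Corollary 1. Its entries are exact up to constants that depend only on $\gamma$ and $\xi$. In the first four rows, $\lambda_1=\dots=\lambda_r=1$.

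| Envelope | Further restriction | Order of $n^\star/d$ |
|---|---|---|
| $\lambda_i=0$ for $i>r$ | none | $r\ln(1/\theta)$ |
| $\lambda_i=\eta\le1$ for $i>r$ | none | $r\ln(1/\theta)+d\ln(1+\eta^2/\theta^2)$ |
| $\lambda_{r+j}=(j+1)^{-2\xi}$, $\xi>1/4$ | $\theta\ge d^{-2\xi}$ | $r\ln(1/\theta)+\theta^{-1/(2\xi)}$ |
| $\lambda_{r+j}=(j+1)^{-2\xi}$, $0<\xi<1/4$ | $\theta\ge d^{-2\xi}$ | $r\ln(1/\theta)+d^{1-4\xi}/\theta^2$ |
| $\lambda_i=2^{-i}$ | $\theta\ge2^{-d}$ | $\ln^2(1/\theta)$ |

Each entry is the order of $\Psi$, so it remains to check that $\Psi^*\asymp\Psi$. The first two rows have at most two bands. In the next two, the leading $r$ indices form one group, which supplies the first term. The second term, unless it is bounded, is supplied by the indices with $j+1\in[j_0/4,j_0/2]$, where $j_0=\theta^{-1/(2\xi)}$ and $j_0=d$, respectively. In the last row, the indices $i\le\frac12\log_2(1/\theta)$ suffice. Each of these groups meets a bounded number of bands.

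The experiments in [1] use the third envelope with $\xi=1,2,3$. Measure the air time in sketch lengths, $T=n/d$. Where the polynomial term dominates, the optimal worst-case errors over these classes decay as $T^{-2}$, $T^{-4}$ and $T^{-6}$.

### B. Comparison with FlyCom²

No change of decoder makes FlyCom² attain the first row. Let one device hold $\mathbf U\in\mathbb R^{d\times r}$ with orthonormal columns, and let the others hold nothing. At unit average power, its sketches are $\sqrt{d/r}\,\mathbf U\mathbf w$ with $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_r)$.

Compare $\mathbf U$ with $\mathbf U\cos\phi+\mathbf U_\perp\sin\phi$, where $[\mathbf U,\mathbf U_\perp]$ has orthonormal columns and $\sin\phi=3\sqrt\theta$. By the triangle inequality for the chordal distance, no output has $\Delta_r\le r\theta$ for both. The *Kullback–Leibler* (KL) divergence between the two received signals is at most $n\gamma\phi^2/2$, even if the vectors $\mathbf w$ are revealed. Pinsker's inequality then forces $n\ge c/(\gamma\theta)$. The optimum is of order $dr\ln(1/\theta)$.

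## VII. Conclusion

At a fixed SNR and under the conditions of Corollary 1, feedback-free DTD over a Gaussian sum channel takes $d\ln\det(\mathbf I+\mathbf\Lambda^2/\theta^2)$ channel uses, up to a doubly logarithmic factor. Folded sketches achieve this with matrix–vector products at the devices and an output at any stopping time.

The doubly logarithmic gap remains open for envelopes whose cost is spread over many bands. The dependence on the SNR is not sharp, and the constants in the proofs are large and unoptimized. Folding also relies on the exact channel alignment in (1), so its behavior under imperfect channel knowledge needs a separate analysis.

## Appendix

### A. Standard Facts

Facts F1–F3 are standard random-matrix bounds; see [2, Sec. 10] and [15].

**F1.** Let $\mathbf F$ be fixed and let $\mathbf G$ be standard Gaussian with $M$ columns. Then $\|\mathbf F\mathbf G\|\le\|\mathbf F\|_F+2\sqrt M\|\mathbf F\|$, except with probability $e^{-M/2}$.

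**F2.** An $a\times b$ standard Gaussian matrix with $b\le a/4$ has smallest singular value at least $\sqrt a/4$, except with probability $e^{-a/32}$.

**F3.** Consider a matrix with $d$ rows, at most $d$ columns and independent centered entries in $[-1,1]$. Its squared norm is at most $C_3d$, except with probability $2e^{-d}$. We take $C_3\ge1$.

**F4.** The Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, is a metric and does not increase under processing. Its square is subadditive over product measures and is at most the KL divergence. Hence, if a uniform bit selects $P$ or $Q$, its mutual information with the sample is at least $H^2(P,Q)/4$.

**F5.** Suppose an event has probability at least $1/3$ under the joint law of two variables and at most $\epsilon$ under the product of their marginals. By data processing, their mutual information is at least $\frac13\ln(1/\epsilon)-\ln2$.

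**F6.** Let $\mathbf P_\star$ project onto $r$ leading eigenvectors of $\mathbf A$. Then
$$\Delta_r=\mathsf{Tr}((\mathbf P_\star-\tilde{\mathbf P})\mathbf A)\ge(\lambda_r(\mathbf A)-\lambda_{r+1}(\mathbf A))\,\|(\mathbf I-\tilde{\mathbf P})\mathbf P_\star\|_F^2.$$
If $\tilde{\mathbf U}$ consists of leading eigenvectors of a symmetric $\hat{\mathbf A}$, then $\Delta_r\le2r\|\hat{\mathbf A}-\mathbf A\|$.

### B. Proof of Lemma 1

Let $\mathbf E=\mathbf A\mathbf G-\hat{\mathbf Y}$ have columns $\mathbf e_l$. By (2), the argument of the sine for column $l$ is $\alpha\mathbf h^\top\mathbf e_l+\zeta$ modulo $2\pi$. We have $\mathsf E\sin(x+\zeta)=e^{-\nu/2}\sin x$. Gaussian integration by parts gives

$$\mathsf E[\mathbf h\sin(\alpha\mathbf h^\top\mathbf e_l)]=\alpha e^{-\alpha^2\|\mathbf e_l\|^2/2}\,\mathbf e_l.$$

Thus $\mathbf A\mathbf G-\hat{\mathbf Y}^+=\mathbf E\mathbf D-\mathbf N$, where $\mathbf N=\hat{\mathbf Y}^+-\mathsf E\hat{\mathbf Y}^+$. The matrix $\mathbf D$ is diagonal, with entries $1-e^{-\alpha^2\|\mathbf e_l\|^2/2}\in[0,\beta/2]$. So $\|\mathbf E\mathbf D\|\le\beta\rho/2$.

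For unit vectors $\mathbf a$ and $\mathbf b$,

$$\mathbf a^\top\mathbf N\mathbf b=\frac1{\alpha q}\sum_{l,u}b_l(\chi_{lu}-\mathsf E\chi_{lu}),$$

where the $\chi_{lu}$ are independent and $|\chi_{lu}|\le\sqrt e\,|\mathbf a^\top\mathbf h_{lu}|$. The sub-Gaussian Hoeffding inequality gives $\mathsf{Pr}[\mathbf a^\top\mathbf N\mathbf b>\beta\rho/4]\le e^{-cq\beta^3}$.

The norm $\|\mathbf N\|$ is at most twice the maximum of $\mathbf a^\top\mathbf N\mathbf b$ over $1/4$-nets of the two spheres. These nets give at most $9^{d+M}$ pairs. A union bound yields $\|\mathbf N\|\le\beta\rho/2$ with the stated probability. ∎

### C. Proof of Lemma 2

Write $\mathbf A=\mathbf A_{\rm h}+\mathbf A_{\rm t}$, where $\mathbf A_{\rm h}$ keeps the eigenvalues above $s$, with eigenvectors $\mathbf U_{\rm h}$. Since $\kappa_{\mathbf A}(s)\le m/4$,

$$\mathsf{rank}\,\mathbf A_{\rm h}\le m/4,\qquad\|\mathbf A_{\rm t}\|\le s,\qquad\|\mathbf A_{\rm t}\|_F\le s\sqrt m/2.$$

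Put $[\mathbf E',\mathbf E'']=\hat{\mathbf Y}-\mathbf A\mathbf G$ and $\mathbf\Pi=\mathbf I-\mathbf Q\mathbf Q^\top$. From $\mathbf\Pi\hat{\mathbf Y}'=\mathbf 0$ we obtain

$$\mathbf\Pi\mathbf A_{\rm h}\mathbf U_{\rm h}=-\mathbf\Pi(\mathbf A_{\rm t}\mathbf G'+\mathbf E')(\mathbf U_{\rm h}^\top\mathbf G')^\dagger.$$

By F1 and F2, $\|\mathbf\Pi\mathbf A_{\rm h}\|\le3.5s\sqrt m\cdot4/\sqrt m=14s$. Therefore $\|\mathbf\Pi\mathbf A\|\le15s$ and $\|\mathbf\Pi\mathbf A\|_F\le7.5s\sqrt m$.

Now condition on $(\mathbf G',\hat{\mathbf Y}')$, which leaves $\mathbf G''$ standard Gaussian. By F1 and F2,

$$\|\mathbf G''^\top\mathbf\Pi\mathbf A\|\le67.5s\sqrt m,\qquad\|(\mathbf G''^\top\mathbf Q)^\dagger\|\le2/\sqrt m.$$

Since $\mathbf A$ is symmetric,

$$\mathbf B-\mathbf A=-\mathbf\Pi\mathbf A+\mathbf Q(\mathbf G''^\top\mathbf Q)^\dagger(\mathbf G''^\top\mathbf\Pi\mathbf A+\mathbf E''^\top).$$

Hence $\|\mathbf B-\mathbf A\|\le152s$. The matrix $\mathbf B-\mathbf A_{\rm h}$ has rank at most $5m/4$ and norm at most $153s$, so $\|\mathbf B-\mathbf A\|_F\le172s\sqrt m$. The four exceptional events have total probability at most $Ce^{-cm}$. ∎

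### D. Proof of Theorem 1

We show by induction that level $j$ ends with

$$\|\hat{\mathbf Y}-\mathbf A\mathbf G\|\le s_j\sqrt{m_j}. \tag{7}$$

After Step 1, the error is at most $\rho=C_2s_j\sqrt{m_j}$ in each of three cases.

- If $j=0$, this follows from F1, because $\|\mathbf A\|\le s_0$ and $\|\mathbf A\|_F^2\le s_0^2\kappa(s_0)$.
- If the probes are kept, it follows from (7) at level $j-1$.
- If the probes are new and $j\ge1$, apply Lemma 2 at level $j-1$ and then F1 to $\mathbf A-\mathbf B_{j-1}$. The error is at most $2C_1(1+2\sqrt5)s_j\sqrt{m_j}\le\rho$.

The independence required by Lemma 2 holds because (4) acts on each column separately, and the initial predictions use a matrix formed before the probes were drawn. Since $m_j\le2m_0d$, Lemma 1 applies conditionally on the past, with $\beta=1/C_2$. It gives (7).

We also apply Lemma 2 at the last completed level. For each distinct value of $m_j$, Lemma 2 and the F1 bound for Step 1 are then used once. These values lie in $\{m_0,2m_0,4m_0,\dots\}$, so the total failure probability of these steps is at most $0.1$ for large $m_0$. Lemma 1 is used once per level, and at most $N_-(n)$ levels are complete.

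Let $J$ be the first level with $2C_1s_J\le\theta$. By F6, it suffices that this level be complete. Its completion is guaranteed once $N_-(n)\ge Cd\sum_{j\le J}\kappa(s_j)$. For $x\ge0$ we have $\sum_{l\ge0}\min\{1,4^{-l}x\}\le C\ln(1+x)$. Since $s_J\ge\theta/(4C_1)$,

$$\sum_{j\le J}\kappa(s_j)\le C\Psi(s_J)\le16CC_1^2\,\Psi(\theta).\qquad∎$$

### E. Proof of Theorem 2

For $J\ge0$, put $L_J=J+3+\lceil\log_2d\rceil$ and

$$m(J)=\min\left\{C_4d,\ \left\lfloor\frac{c_1T}{L_J\ln^2L_J}\right\rfloor\right\},$$

where $C_4$ is a large integer and $c_1$ is small.

For each $J$ with $m=m(J)\ge1$, the server runs levels $0,\dots,J$ with this fixed $m$ and new probes at every level. It uses $s_j=2^{-j}s_0$, with $s_0\in[1,2)$ chosen so that the gains in (3) are powers of two. Level $j$ takes the first $5m$ received packets with gain $\alpha_j$. Call the result $\mathbf B^{(J)}$, and set it to zero if packets are missing.

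The required exponents satisfy $|\ell|\le CL_J$. For small $c_1$, each occurs in at least $10m$ packets on average. By Chernoff's bound, each occurs in at least $5m$ packets, except with probability $e^{-m}$.

Suppose $m\ge4\kappa_{\mathbf A}(2^{-J})$. Conditionally on the gains, the induction of Appendix D applies, with $\|\mathbf A\|_F\le1$ as its base case. Thus

$$\|\mathbf B^{(J)}-\mathbf A\|\le\epsilon_J:=2C_12^{-J}, \tag{8}$$

except with probability $(J+1)(Ce^{-cm}+e^{-10d})$.

Let $J_\star$ be the least $J$ with $6\epsilon_J\le\theta$. Then $J_\star\le L+12$ and $\kappa_{\mathbf A}(2^{-J_\star})\le\min\{d,C\Psi_{\mathbf A}(\theta)\}$. The hypotheses ensure that

$$m(J)\ge4\kappa_{\mathbf A}(2^{-J_\star})+C_5\ln L\qquad\text{for all }J\le J_\star,$$

where $C_5$ can be made as large as needed. A union bound gives (8) for all $J\le J_\star$ with probability at least $0.8$.

Following Lepskii's rule [16], the server selects the largest $\hat J$ such that $\|\mathbf B^{(\hat J)}-\mathbf B^{(J)}\|\le2\epsilon_J$ for all $J\le\hat J$. The index $J_\star$ passes this test, so $\hat J\ge J_\star$. Hence $\|\mathbf B^{(\hat J)}-\mathbf A\|\le3\epsilon_{J_\star}\le\theta/2$. Symmetrization and F6 finish the proof. ∎

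### F. Proof of Lemma 3

Write $S=\sum_t\ln(1+\gamma_t)$.

*1) An information bound.* Let $m\le d/8$ and $m'=\lceil m/3\rceil$. Let $\mathbf M\in\mathbb R^{(d-m)\times m}$ have independent $\mathcal N(0,1/d)$ entries. By F1, $\|\mathbf M\|\le3$ with probability at least $1-e^{-(d-m)/2}\ge0.9$. Put $\mathbf V=[\mathbf I_m,\mathbf M^\top]^\top$, and let $\mathbf P$ project onto its range.

Consider subspaces $\mathcal W$ of dimension at most $d/4$ that contain the first $m$ coordinate vectors. Let $\mathbf\Pi$ project onto $\mathcal W^\perp$. Say that $\mathcal W$ *$\delta$-captures* $\mathbf M$ if $\|\mathbf M\|\le3$ and $\|\mathbf\Pi\mathbf V\mathbf F\|_F^2\le\delta^2m'$ for some $\mathbf F\in\mathbb R^{m\times m'}$ with orthonormal columns.

Fix $\mathcal W$ and $\delta\le\delta_0:=6^{-8}$. The set of such $\mathbf F$ contains a Frobenius $\delta\sqrt{m'}$-net of size at most $(3/\delta)^{mm'}$. Since $\|\mathbf\Pi\mathbf V\|\le\|\mathbf M\|$, capture implies $\|\mathbf\Pi\mathbf V\mathbf F\|_F\le4\delta\sqrt{m'}$ at some net point.

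For fixed $\mathbf F$, the variable $d\|\mathbf\Pi\mathbf V\mathbf F\|_F^2$ is chi-squared with $f\ge3dm'/4$ degrees of freedom. The bound $\mathsf{Pr}[\chi_f^2\le xf]\le(ex)^{f/2}$ shows that capture has probability at most

$$(3/\delta)^{dm'/8}(8\delta)^{3dm'/4}\le\delta^{dm/6}.$$

Now let device 1 hold data determined by $\mathbf M$. Suppose that $\mathcal W$ is computed from $\mathbf x_1+\mathbf z$, $\omega$ and independent randomness. The Gaussian capacity bound gives $\mathsf I(\mathbf M;\mathcal W)\le S/2$. If $\mathcal W$ $\delta$-captures $\mathbf M$ with probability at least $1/3$, then F5 gives

$$S\ge c\,dm\ln(1/\delta). \tag{9}$$

*2) The case $i\ge2r$.* Take $m=r\lfloor\min\{i,d/4\}/(2r)\rfloor\ge i/16$ and $w=\lambda_i/2$. Divide the first $m$ coordinate vectors into matrices $\mathbf E_1,\dots,\mathbf E_{m/r}$ of $r$ columns each.

Give device 1 the Gram matrix $w\mathbf P$, device 2 the Gram matrix $w\mathbf E_b\mathbf E_b^\top$, and the others zero. The sum has rank at most $i$ and norm at most $\lambda_i$, so these data lie in $\mathcal D(\lambda)$.

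Because there is no feedback, an observer of $(\mathbf x_1+\mathbf z,\omega)$ can generate the other signals and run the decoder for every $b$. Let $\mathcal W$ be spanned by all the outputs and the first $m$ coordinate vectors. Its dimension is at most $2m\le d/4$. Given $\mathbf M$, Markov's inequality shows that at least a third of the runs succeed with probability at least $1/2$.

Assume this event and $\|\mathbf M\|\le3$, and consider a successful run $b$. Let $\mathbf e_l$ and $\mathbf v_l$, $l\le r$, be the principal vectors between the ranges of $\mathbf E_b$ and $\mathbf V$, with angles $\phi_l$. The top-left $m\times m$ block of $\mathbf P$ is $(\mathbf I+\mathbf M^\top\mathbf M)^{-1}\succeq\mathbf I/10$, so $\cos\phi_l\ge1/4$.

The leading eigenvectors of $\mathbf A$ are the orthogonal vectors $\mathbf e_l+\mathbf v_l$, with eigenvalues $w(1+\cos\phi_l)$. All other eigenvalues are at most $w$. We have $\mathbf\Pi\mathbf e_l=\mathbf 0$ and $\mathbf P\mathbf e_l=\mathbf v_l\cos\phi_l$. Hence F6 gives

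$$\|\mathbf\Pi\mathbf P\mathbf E_b\|_F^2\le\sum_l\|\mathbf\Pi(\mathbf e_l+\mathbf v_l)\|^2\le16r\theta/w.$$

Collect $m'$ coordinate vectors from successful runs in a matrix $\mathbf E$. Then $\|\mathbf\Pi\mathbf P\mathbf E\|_F^2\le16m\theta/w$. Also $\mathbf P\mathbf E=\mathbf V\mathbf H$, where $\mathbf H=(\mathbf I+\mathbf M^\top\mathbf M)^{-1}\mathbf V^\top\mathbf E$ has all singular values at least $1/10$. Orthonormalizing the columns of $\mathbf H$ proves capture with $\delta^2=9600\,\theta/\lambda_i$. For large $C_0$, (9) gives the claim.

*3) The case $i<2r$.* Take $m=\min\{i,r\}\ge i/2$. Give device 1 the Gram matrix $\lambda_i\mathbf P$ and the others zero. Success means that $\|(\mathbf I-\tilde{\mathbf P})\mathbf P\|_F^2\le r\theta/\lambda_i$. If $\|\mathbf M\|\le3$, then $\|\mathbf V\|^2\le10$. So the span of the output and the first $m$ coordinate vectors captures $\mathbf M$ with $\delta^2=30r\theta/(m\lambda_i)$.

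For $i=r$, (9) gives $S\ge cdr$. For any $i<2r$, it follows that $dm\ln(1/\delta)\le CS$: use (9) if $\delta\le\delta_0$, and $S\ge cdr$ otherwise. Finally,

$$m\ln(\lambda_i/\theta)=2m\ln(1/\delta)+m\ln(30r/m)\le2m\ln(1/\delta)+30r.\qquad∎$$

### G. Proof of Lemma 4

*1) The reference data.* Let $R$ be the least power of two with $R\ge1200C_3B^2$. For each $j\ge1$ with $i_j:=r+jrR\le d$, put $w_j=\mu_{i_j}/(2C_3)$. Call $j$ *relevant* if $i_j\in\mathcal T_B$. We will prove

$$N_+(n)\ge c\,drR\sum_{j\text{ relevant}}\mu_{i_j}^2/\theta^2. \tag{10}$$

We may assume that a relevant $j$ exists, so that $R\le d\le K$.

Only $R$ devices are active, and the others hold zero data. Active device $k$ holds the blocks $\sqrt{w_j/d}\,\mathbf S_{k,j}$ for all $j$ with $i_j\le d$, where $\mathbf S_{k,j}\in\{\pm1\}^{d\times r}$. Under the *reference law*, all signs are independent and uniform.

For relevant $j$, put $p_j=\lceil64\theta/w_j\rceil$. The choice of $R$ gives

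$$\sqrt R\le p_j\le R/2,\qquad64\theta\le p_jw_j\le65\theta. \tag{11}$$

*2) Planting a principal eigenspace.* Fix a relevant $j$ and a set $\mathcal P$ of $p=p_j$ active devices. Draw a uniform set $\mathcal O$ of $\tau=\lceil dr/2\rceil$ positions in a $d\times r$ matrix. Let $\mathbf U$ have uniform signs on $\mathcal O$ and zeros elsewhere.

For $k\in\mathcal P$, set $\mathbf S_{k,j}=\mathbf U+\mathbf W_k$, where $\mathbf W_k$ has independent uniform signs off $\mathcal O$ and zeros on it. All other blocks follow the reference law.

Let $\mathbf L=(pw_j/d)\mathbf U\mathbf U^\top$. Let $\mathbf N$ be the Gram matrix obtained when each planted block is replaced by its $\mathbf W_k$. The inequalities $a^2/2-b^2\le(a+b)^2\le2a^2+2b^2$ give

$$\tfrac12\mathbf L-\mathbf N\preceq\mathbf A\preceq2\mathbf L+2\mathbf N. \tag{12}$$

Given $\mathcal O$, apply F3 to $\mathbf U$ and to the unweighted columns that form $\mathbf N$. Except with probability $4e^{-d}$, we have $\|\mathbf L\|\le65C_3\theta$, and every nonzero eigenvalue of $\mathbf N$ satisfies

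$$\lambda_l(\mathbf N)\le C_3w_{\lceil l/(rR)\rceil}\le\mu_{r+l}/2.$$

In that case $\|\mathbf A\|\le131C_3\theta\le\lambda_r$. Since $\mathsf{rank}\,\mathbf L\le r$, Weyl's inequality also gives $\lambda_{r+l}(\mathbf A)\le\lambda_{r+l}$. The data therefore lie in $\mathcal D(\lambda)$.

With probability at least $1/2$, these bounds hold and the decoder succeeds. Then (12) and $\|\mathbf N\|\le\theta/2$ imply

$$2\,\mathsf{Tr}(\tilde{\mathbf P}\mathbf L)+r\theta\ge\mathsf{Tr}(\tilde{\mathbf P}\mathbf A)\ge\tfrac12\mathsf{Tr}\,\mathbf L-\tfrac32r\theta.$$

As $\mathsf{Tr}\,\mathbf L\ge32r\theta$, we get $\mathsf{Tr}(\tilde{\mathbf P}\mathbf L)\ge\mathsf{Tr}\,\mathbf L/8$. This trace is always nonnegative, so

$$\mathsf E\,\mathsf{Tr}(\mathbf U^\top\tilde{\mathbf P}\mathbf U)\ge\tau/16. \tag{13}$$

*3) The received signal reveals one planted sign.* Choose a uniform position $(a,l)\in\mathcal O$. Let $\varepsilon=U_{al}$, and let $\mathbf U^\circ$ be $\mathbf U$ with that entry set to zero. The side information $\Sigma=(\omega,\mathcal O,a,l,\mathbf U^\circ)$ is independent of $\varepsilon$. The statistic

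$$\psi=(\tilde{\mathbf P}\mathbf U^\circ)_{al}=(\tilde{\mathbf P}\mathbf U)_{al}-\varepsilon\tilde P_{aa}$$

is a function of $(\mathbf y,\Sigma)$. By (13) and $d\ge64r$,

$$\mathsf E[\varepsilon\psi]\ge\frac1{16}-\frac{r^2}\tau\ge\frac1{32},\qquad\mathsf E[\psi^2]\le\frac2\tau\mathsf E\|\tilde{\mathbf P}\mathbf U\|_F^2+2\le4.$$

Let $H_\Sigma$ be the Hellinger distance between the laws of $\mathbf y$ given $(\Sigma,\varepsilon=1)$ and $(\Sigma,\varepsilon=-1)$. Cauchy–Schwarz gives $\mathsf E[\varepsilon\psi\mid\Sigma]\le H_\Sigma\,\mathsf E[\psi^2\mid\Sigma]^{1/2}$. A second application gives, for every choice of $\mathcal P$,

$$\mathsf E H_\Sigma^2\ge2^{-12}. \tag{14}$$

*4) Splitting into groups of every size.* Consider the reference law. For an active device $k$ and a set $\mathcal S$ of $m$ other active devices, define

$$\mathbf v_{k,\mathcal S}=\mathbf x_k+\sum_{k'\in\mathcal S}\mathbf x_{k'}+\mathbf z',$$

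where $\mathbf z'$ is independent Gaussian noise with variances $1/(R\gamma_t)$. Outage slots are discarded.

Condition on $\omega$ and on $\mathbf S_{k,j}$ agreeing with $\mathbf U^\circ$ on $\mathcal O\setminus\{(a,l)\}$. Let $H_\Sigma(k,\mathcal S)$ be the Hellinger distance between the laws of $\mathbf v_{k,\mathcal S}$ for the two values of entry $(a,l)$. Let $h_{j,m}$ be the mean of its square over $\Sigma$ and a uniform pair $(k,\mathcal S)$.

Let $D\le p$ be any power of two, and put $m=R/(2D)$. Use a uniform permutation of the active devices to choose disjoint sets $\mathcal P_1,\dots,\mathcal P_D$ and $\mathcal S_1,\dots,\mathcal S_D$. The sets $\mathcal P_u$ have sizes at most $2p/D$ and their union is $\mathcal P$. Each $\mathcal S_u$ has size $m$. This is possible because $p\le R/2$.

In the planted instance, the devices' signals are independent given $(\Sigma,\varepsilon)$. Splitting the noise, we can write $\mathbf y$ as the sum of $D$ independent vectors

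$$\mathbf y^{(u)}=\sum_{k\in\mathcal P_u\cup\mathcal S_u}\mathbf x_k+\mathbf z'_u$$

and an independent remainder whose law does not depend on $\varepsilon$. Each $\mathbf z'_u$ is distributed as $\mathbf z'$.

Within group $u$, switch the sign at $(a,l)$ in one planted device at a time. When device $k$ is switched, $\mathbf y^{(u)}$ equals $\mathbf v_{k,\mathcal S_u}$ plus an independent term whose law is unchanged. By F4,

$$H_\Sigma^2\le\sum_u\Big(\sum_{k\in\mathcal P_u}H_\Sigma(k,\mathcal S_u)\Big)^2\le\frac{2p}D\sum_u\sum_{k\in\mathcal P_u}H_\Sigma^2(k,\mathcal S_u).$$

Averaging and using (14), we obtain

$$m\,h_{j,m}\ge2^{-14}R/p_j^2. \tag{15}$$

This holds for at least $\log_2p_j\ge\frac12\log_2R$ distinct powers of two $m\le R/2$.

*5) Adding up the information.* Under the reference law, let $I_m$ be the average of $\mathsf I(\mathbf x_k;\mathbf v_{k,\mathcal S}\mid\omega)$ over pairs with $|\mathcal S|=m$.

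Reveal the $dr$ entries of $\mathbf S_{k,j}$ in a uniform random order, and expand $\mathsf I(\mathbf S_{k,j};\mathbf v_{k,\mathcal S}\mid\omega)$ by the chain rule. The averaged terms are nondecreasing, because conditioning on a further independent entry cannot reduce the information. By F4, term number $\tau$ is at least $h_{j,m}/4$. There are at least $dr/2$ terms from that one onward. The blocks are independent and affect $\mathbf v_{k,\mathcal S}$ only through $\mathbf x_k$. Hence

$$I_m\ge\frac{dr}8\sum_{j\text{ relevant}}h_{j,m}. \tag{16}$$

Given $\omega$, the signals are independent. So $I_m$ is nonincreasing in $m$, and the chain rule over a random order of the devices gives

$$\sum_{m=0}^{R-1}I_m=\mathsf I\Big(\mathbf x_1,\dots,\mathbf x_R;\sum_{k\le R}\mathbf x_k+\mathbf z'\ \Big|\ \omega\Big)\le\frac12\sum_t\ln(1+R^2\gamma_t). \tag{17}$$

The last step uses Jensen's inequality and $\mathsf E\,\mathsf{Var}(\sum_{k\le R}x_{t,k}\mid\omega)\le R$.

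By monotonicity, the left side of (17) is at least the sum of $mI_m/2$ over the powers of two $m\le R/2$. Combining (15)–(17) gives

$$c\,drR\ln R\sum_{j\text{ relevant}}p_j^{-2}\le\sum_t\ln(1+R^2\gamma_t)\le C\,N_+(n)\ln R.$$

The factor $\ln R$ cancels, and (11) yields (10).

*6) The remaining indices.* The set $\mathcal T_B$ is an interval. Each relevant $\mu_{i_j}$ dominates the next $rR-1$ values. At most $2rR$ indices of $\mathcal T_B$ are left uncovered in this way, even if no $j$ is relevant. They contribute at most $2rR/B^2\le Cr$ to $\sum\mu_i^2/\theta^2$. The bound $N_+(n)\ge cdr$ from Lemma 3 accounts for them. ∎

### H. Proof of Theorem 3

Fix a band $b$, put $B=2^{2^b}$, and divide its indices into three groups.

- For those with $\lambda_i\ge C_0\theta$, let $i_\star$ be the largest index. Their contribution is at most $i_\star\ln(1+B^4)\le5i_\star\ln(\lambda_{i_\star}/\theta)$, and Lemma 3 applies.
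- Those with $\theta/4\le\lambda_i<C_0\theta$ lie in $\mathcal T_1$. Each contributes at most $C\mu_i^2/\theta^2$, and Lemma 4 applies.
- Those with $\lambda_i<\theta/4$ lie in $\mathcal T_B$. Each contributes at most $\mu_i^2/\theta^2$, and Lemma 4 applies again.

Each group contributes at most $CN_+(n)/d$. This proves the first inequality.

The indices with $\lambda_i<\theta/d$ contribute at most $1\le\Psi^*(\theta)$ to $\Psi(\theta)$ in total. The others occupy at most $1+\log_2\log_2(d\lambda_1/\theta)$ bands. This proves the second inequality. ∎

## References

[1] X. Chen, E. G. Larsson, and K. Huang, "On-the-fly communication-and-computing for distributed tensor decomposition over MIMO channels," arXiv:2302.14297, 2023.

[2] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

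[3] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *Proc. STOC*, 2009.

[4] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, 2017.

[5] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[6] S. M. Azimi-Abarghouyi, "Out-of-air computation: Enabling structured function extraction from wireless superposition," arXiv:2604.04312, 2026.

[7] D. P. Woodruff, "Low rank approximation lower bounds in row-update streams," in *Proc. NIPS*, 2014.

[8] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," arXiv:2408.10332, 2024.

[9] Y. Li and D. P. Woodruff, "Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings," in *Proc. APPROX/RANDOM*, 2016.

[10] P. T. Boufounos, "Hierarchical distributed scalar quantization," in *Proc. SampTA*, 2011.

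[11] V. Shah, M. Soltani, and C. Hegde, "Reconstruction from periodic nonlinearities, with applications to HDR imaging," arXiv:1710.00109, 2017.

[12] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Inf. Inference*, 2017.

[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[14] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. FOCS*, 2020.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1991.
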